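# A One-Sided $O(Bd\log B)$ Approximation Scheme for Optimal Couplings in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) gives flow matching its shortest training paths, but the usual solvers compare every noise vector with every data point. Quantile coupling avoids this by constructing the noise from the data. It perturbs the prior, however, and has no guarantee relative to OT. We show that both defects can be removed.

For every fixed $\varepsilon>0$ and every batch of $B$ points in $\mathbb R^d$, we construct one source per point in $O(Bd\log B)$ real-arithmetic operations. The source of a uniformly chosen pair is exactly Gaussian. The expected transport gain is at least $1-\varepsilon$ times the optimum, minus $B^{-c(\varepsilon)}$ times the root-mean-square radius of the batch. Unless that radius exceeds the mean radius by a power of $B$, the error is purely relative. In that case, for the empirical target and uniform training times, the coupling removes all but an $O(\varepsilon)$ fraction of the irreducible regression variance.

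We also approximate entropic transport plans in mean square, in near-linear time with polynomial dependence on the inverse regularization. The constants depend very strongly on the accuracy, and the contribution is theoretical.

## 1 Introduction

Flow matching learns a velocity field from segments that join noise to data [1]. The pairing determines how long these segments are and how much their directions conflict. OT pairing minimizes their squared length, but its benefits appear mainly at large batch sizes [4], where quadratic cost is a serious obstacle.

Kim, Cho and Kim [2] asked whether these benefits require matching at all. Their Quantile Coupling Flow Matching (QC-FM) is *one-sided*: it builds each source from the ranks of a data point along $k$ random directions. It is fast, but it leaves three gaps. Its source is generally not Gaussian. Its gain is not compared with the optimal gain. Its variance cancellation concerns $k$ directions in a frame that the network never sees.

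The second gap can be large. For an orthonormal batch, $k$ random slices gain $O(k/\sqrt d)$, whereas OT gains order $\sqrt{\log B}$.

We close these gaps at the asymptotic cost of QC-FM with $k=\log B$. In our construction, points select shared Gaussian codewords by quantile tests. Each point then adjusts its test direction towards

$$x_i-\text{mean of the points that received the same noise as }x_i .$$

This rule uses no dual potentials and no pairwise costs. An entropy inequality shows that it nevertheless steers the whole batch towards the entropic OT plan. A conditional quantile transform makes the prior exact. To obtain relative error, we combine this with small transport problems on cluster means.

Our contributions are:

- An exactly Gaussian one-sided coupling with gain $(1-\varepsilon)$ times optimal, up to a polynomially small term. It takes $O_\varepsilon(Bd\log B)$ operations for every batch and every dimension (Theorem 1).
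- An approximation of the entropic plan itself, with mean squared error $\eta\log B$ plus a term logarithmic in the inverse regularization (Theorem 2). The unregularized plan is covered at a cost polynomial in the aspect ratio of the data (Corollary 3).
- A bound on the full irreducible variance for the empirical target, when the network sees none of the construction's randomness (Corollary 4).

## 2 Related Work

**Couplings by assignment.** Minibatch OT matches two sampled batches [3, 4]. Semidiscrete flow matching fits potentials to the whole dataset and then spends $O(Bd)$ operations on each noise vector [5]. Given the data, an exact matching of either kind is a feasible coupling in our benchmark.

**One-sided and tree couplings.** The closest constructions are QC-FM [2], no-collision maps [6], and the quantile tree of Lin et al. [7], which is also built in $O(Bd\log B)$ time. The last two give non-crossing paths. We know of no near-optimality guarantee for any of the three.

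**Fast transport.** Near-linear geometric schemes such as [8] depend exponentially on $d$. For the Earth Mover's distance between two arbitrary high-dimensional point sets, Beretta et al. obtain time $dB+B^{2-\widetilde\Omega(\varepsilon^{1/3})}$ [9]. Our problem differs because one marginal is Gaussian and we may construct its samples. To our knowledge, no earlier scheme for it achieves relative error $\varepsilon$ in time $B\,\mathrm{poly}(d,\log B)$.

**Borrowed ideas.** The drift $x-\mathbb E[x\mid e]$ appears in the projected Langevin dynamics of Conforti, Lacker and Pal [10]. Selecting the first acceptable shared codeword comes from channel simulation and spherical hashing [11]. Summing codewords comes from sparse regression codes [12]. Our update is online gradient descent, nested as in multistage stochastic approximation [13]. We also use random projection trees [14], Talagrand's inequality [15] and Föllmer's drift [16].

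## 3 Method

### 3.1 Preliminaries

Fix $x_1,\dots,x_B\in\mathbb R^d$ with $B\ge3$ and mean $\bar x$. Write $\ell=\log B$, $\gamma=\mathcal N(0,I_d)$, and $\operatorname{av}$ for an average. The mean and root-mean-square radii are

$$\sigma_1=\operatorname{av}_i|x_i-\bar x|,\qquad \sigma_2=(\operatorname{av}_i|x_i-\bar x|^2)^{1/2}.$$

A one-sided construction outputs random sources $e_1,\dots,e_B$. Let $I$ be an independent uniform index. The construction is **exact** if $e_I\sim\gamma$. Its pair law $\pi=\mathrm{Law}(e_I,x_I)$ determines the expected training loss, and its **gain** is

$$\operatorname{gain}(\pi)=\mathbb E\langle e_I,x_I\rangle .$$

An exact construction lowers the quadratic cost of the independent coupling $\pi^{\rm ind}$ by twice its gain. Let $\mathsf G$ be the largest gain among all couplings of $\gamma$ with the empirical law of the batch.

With $X_t=(1-t)e_I+tx_I$, the irreducible variance is

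$$\mathcal F(\pi)=\int_0^1\mathbb E\operatorname{tr}\operatorname{Cov}(x_I-e_I\mid X_t)\,dt .$$

We count exact real operations. Uniform and Gaussian draws, elementary functions, rounding, the normal quantile function $\Phi^{-1}$, and univariate and bivariate normal cdfs have unit cost.

### 3.2 Quantile Codes

Fix $\tau\le1/8$ with $1/\tau$ an integer. For an integer $M$, put $\beta=\Phi^{-1}(1-1/M)$.

Let $P$ be a set of indices with unit vectors $\hat u_i$. A **codeword split** of $P$ draws $M^2$ fresh vectors from $\gamma$. Each $i$ selects the first vector $\zeta$ with $\langle\zeta,\hat u_i\rangle\ge\beta$, or the last vector if none qualifies. We then partition $P$ by the selections.

The vector selected by $i$ has law

$$\nu_i=(1-p)\,\gamma(\,\cdot\mid\langle\zeta,\hat u_i\rangle\ge\beta)+p\,\gamma,\qquad p=(1-1/M)^{M^2-1}.$$

Its mean is $\mu\hat u_i$, where $\mu\ge(1-p)\beta$. Since $\beta^2\sim2\log M$, we can fix $M=M(\tau)$ so that

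$$\log M+2\le\tfrac12(1+\tau)\mu^2. \tag{1}$$

The procedure $\mathrm{Encode}(P,u,h)$ takes drifts $(u_i)_{i\in P}$ and a variance $h$.

1. Set $b_i=1+\lfloor h|u_i|^2/\mu^2\rfloor$ and $\hat u_i=u_i/|u_i|$. Use a fixed unit vector if $u_i=0$.
2. Partition $P$ by the value of $b_i$. We call this the *length split*.
3. On a part with value $b$, perform $b$ successive rounds of codeword splits, applying each round to all current subparts.
4. Give each point the increment $\sqrt{h/b}$ times the sum of its selected vectors.

The increment of $i$ resembles $\mathcal N(hu_i,hI_d)$, and points in the same final part share it.

### 3.3 Choosing the Drifts

Consider $n\le B$ points of norm at most $R=K\sqrt\ell$, where $K\ge1$. Let $s_j=(1-\tau)^j$, and let $L$ be the least integer with $s_LR^2\le\tau\ell$. Set $h_j=\tau s_j$ for $0\le j<L$ and $h_L=s_L$, so that $\sum_{k\ge j}h_k=s_j$. Put $T=\tau^{-2}$.

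> **Algorithm 1: $\mathrm{Run}(P,j)$.**
>
> If $j=L+1$, return $(x_i-\bar x_P)_{i\in P}$, where $\bar x_P$ is the mean over $P$.
>
> Otherwise set $u^1=0$. For $k=1,\dots,T$:
> 1. Partition $P$ by $\mathrm{Encode}(P,u^k,h_j)$.
> 2. Call $\mathrm{Run}(P',j+1)$ on each part $P'$, and collect the results in $y^k=(y_i^k)_{i\in P}$.
> 3. Set $u^{k+1}=u^k+\tau(y^k-u^k)$.
>
> Return $\operatorname{av}_k y^k$.

We call $\mathrm{Run}$ on all the points with $j=0$. We then choose a **branch** $(k_0,\dots,k_L)$ uniformly from $\{1,\dots,T\}^{L+1}$ and keep iteration $k_j$ at level $j$. This gives every point a nested sequence of parts and a sequence of codewords.

### 3.4 Gaussian Completion

At a codeword split of $P$, let $\bar\nu_P=\operatorname{av}_{i\in P}\nu_i$. Let $\Psi_P$ be its Knothe–Rosenblatt map to $\gamma$:

$$\Psi_P(\zeta)_a=\Phi^{-1}\big(F_a(\zeta_a\mid\zeta_1,\dots,\zeta_{a-1})\big),$$

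where $F_a$ is the conditional cdf of coordinate $a$ under $\bar\nu_P$. Each $F_a$ is a ratio of sums of $O(|P|)$ univariate or bivariate normal probabilities. With running inner products, one evaluation of $\Psi_P$ costs $O(|P|d)$.

Along the branch, replace every selected $\zeta$ by $\Psi_P(\zeta)$, keeping the partitions unchanged. The source $z_i$ is the sum of the $L+1$ resulting increments of $i$.

### 3.5 Coarse–Fine Hybrid

This construction loses a small multiple of $\sqrt\ell$ times the radius, which can exceed $\mathsf G$ for low-dimensional data. We therefore cluster the batch by median splits and apply the construction to the residuals. A second quantile map then moves each source so that the cluster means are also coupled almost optimally. Appendix A.3 gives the details.

## 4 Theoretical Analysis

**Theorem 1 (Near-optimal gain with an exact prior).** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ and a one-sided construction with the following properties. For every $d$ and every batch of $B\ge3$ points, it is exact, uses at most $C_\varepsilon Bd\log B$ operations, and satisfies*

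$$\operatorname{gain}(\pi)\ge(1-\varepsilon)\mathsf G-B^{-c_\varepsilon}\sigma_2 .$$

*If $\sigma_2\le\varepsilon B^{c_\varepsilon}\sigma_1$, then $\operatorname{gain}(\pi)\ge(1-4\varepsilon)\mathsf G$.*

The batch may be the entire training set. If it is instead an i.i.d. sample from a population with finite second moment, averaging gives an exact coupling with that population. Its gain is then at least $1-\varepsilon$ times that of minibatch OT at the same batch size, minus $B^{-c_\varepsilon}\mathbb E\sigma_2$.

The **entropic plan** maximizes gain minus the mutual information between source and index. Other regularization strengths correspond to rescaling the data. Let $q_i^*$ be the law of its source given index $i$.

**Theorem 2 (Approximation of the plan).** *For every $\eta>0$ there are $\tau$ and $C_\eta$ such that the following holds. For $K\ge1$ and $n\le B$ points of norm at most $K\sqrt\ell$, the construction of Sections 3.2–3.4 is exact, uses at most $C_\eta K^{C_\eta}nd\ell$ operations, and satisfies*

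$$\operatorname{av}_iW_2^2\big(\mathrm{Law}(z_i),q_i^*\big)\le\eta\ell+C_\eta\log(2K).$$

The error does not depend on $d$. For independent noise, the corresponding general bound is $2\ell$.

**Corollary 3 (The unregularized plan).** *Suppose the $B$ points are distinct, and let $A$ be the ratio of their largest to their smallest pairwise distance. Let $q_i^0$ be $\gamma$ conditioned on the OT cell of $x_i$. For every $\eta>0$, an exact construction using $Bd(2A\ell)^{C_\eta}$ operations satisfies*

$$\operatorname{av}_iW_2^2\big(\mathrm{Law}(z_i),q_i^0\big)\le\eta\ell+C_\eta\log(2A\ell).$$

This remains informative when $A$ is a small power of $B$. It therefore reaches structure too fine to affect the gain appreciably.

**Corollary 4 (Irreducible variance).** *With the empirical law of the batch as target, the coupling of Theorem 1 satisfies*

$$\mathcal F(\pi)\le10\varepsilon\,\mathcal F(\pi^{\rm ind})+2B^{-c_\varepsilon}\sigma_2 .$$

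*If $\sigma_2\le\varepsilon B^{c_\varepsilon}\sigma_1$, then $\mathcal F(\pi)\le40\varepsilon\,\mathcal F(\pi^{\rm ind})$.*

## 5 Discussion

The guarantees concern the law of one training pair. Sources within a batch are dependent and may coincide, so we do not bound the variance of a batch gradient. Corollary 4 concerns the empirical target and makes no claim about generalization or sample quality. We report no experiments.

Two questions remain. In our proof of Theorem 1, the cost of the recursion is doubly exponential in $\varepsilon^{-2}$, and a practical method would need much better dependence. We also do not know whether the term $B^{-c_\varepsilon}\sigma_2$ can be removed for batches dominated by rare outliers.

## 6 Conclusion

For fixed accuracy, a one-sided construction can keep the Gaussian prior exactly and recover nearly all of the OT gain, up to a polynomially small term, in $O(Bd\log B)$ operations. Its central rule moves each point's noise in the direction that separates it from the points sharing that noise.

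## Appendix A: Proofs and Further Results

Constants $C$ are absolute unless they carry a subscript. We use four standard facts.

**(T)** If $q=e^{-V}\gamma$ is a probability measure with $V$ convex, possibly taking the value $+\infty$, then $W_2^2(\nu,q)\le2\,\mathrm{KL}(\nu\|q)$. For $q=\gamma$, the Knothe–Rosenblatt coupling satisfies the same cost bound [15].

**(M)** If $\zeta\sim\gamma$ and $|x_i|\le R$, then $\mathbb E\max_{i\le n}\langle\zeta,x_i\rangle\le R\sqrt{2\log n}$.

**(E)** The entropic plan has $q_i^*=\rho_i\gamma$, where

$$\log\rho_i(e)=\langle e,x_i\rangle-\psi_i-\phi(e),\qquad\operatorname{av}_i\rho_i=1 .$$

Its information $\mathcal E=\operatorname{av}_i\mathrm{KL}(q_i^*\|\gamma)$ is at most $\log n$. Its gain is within $\log n$ of optimal.

**(F)** Let $\rho\gamma$ be a probability measure, where $\log\rho$ has bounded Hessian and gradient bounded by $2R$. For any Brownian motion $W$, there is a $W$-adapted drift $f$ with $|f_t|\le2R$ such that [16]

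$$W_1+\int_0^1f_t\,dt\sim\rho\gamma,\qquad\mathbb E\int_0^1|f_t|^2dt=2\,\mathrm{KL}(\rho\gamma\|\gamma).$$

### A.1 Proof of Theorem 2

All drifts and returned vectors have norm at most $2R$, and $L+1\le C_\tau\log(2K)$. At level $j$, a point takes part in $T^{j+1}$ encodings. Each has at most $1+4R^2/\mu^2$ codeword splits. A codeword split, including its completion, costs $O(M^2d)$ per point. A length split costs $O(\ell)$ per point. This proves the running time.

For the remaining claims, follow the uniform index $I$ along the random branch. At level $j$, let $u_j$ be its drift, $b_j$ its number of codewords, and $g_j$ its increment before completion. Let $y_j$ be the vector returned to it by the level-$j$ call. Write $P_*$ for its final part, and set

$$y=y_{L+1}=x_I-\bar x_{P_*},\qquad g=\sum_jg_j,\qquad y^+=(y_{j+1})_{j=0}^L .$$

For sequences of random vectors, put $[a,a']=\sum_{j=0}^Lh_j\mathbb E\langle a_j,a_j'\rangle$ and $\|a\|^2=[a,a]$.

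*Step 1: exactness and an entropy bound.* Before a split, define the *history* to consist of the branch, the parts containing $I$ so far, and the randomness already used on those parts. It includes the earlier iterations that determined the drifts. All indices in the current part $P$ have the same history, so $I$ is conditionally uniform on $P$.

At a codeword split, the selected vector $\zeta$ therefore has conditional law $\bar\nu_P$. Thus $\Psi_P(\zeta)$ is standard Gaussian and independent of the history. The number $b_j$ is fixed before these splits, so the completed level-$j$ increment is $\mathcal N(0,h_jI_d)$, independently of earlier levels. Hence $z_I\sim\gamma$.

Let $D$ be the expected sum of $\mathrm{KL}(\bar\nu_P\|\gamma)$ over the codeword splits on the path of $I$. The squared coefficients of the codewords sum to one. Cauchy–Schwarz and (T) give

$$\mathbb E|z_I-g|^2\le2D. \tag{2}$$

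Now condition on the history before a codeword split. Let $a$ be the selected position, $Z$ the list of codewords, and $P'$ the new part. The position is a truncated geometric variable, so its entropy is at most $\log M+1$.

If $a$ and $Z$ were independent, the selected vector would have law $\gamma$. By data processing, their mutual information is at least $\mathrm{KL}(\bar\nu_P\|\gamma)$. Therefore

$$\mathbb E\log\frac{|P|}{|P'|}=\operatorname{Ent}(a\mid Z)\le\log M+1-\mathrm{KL}(\bar\nu_P\|\gamma).$$

At a length split, the corresponding expectation is the conditional entropy of $b_j$. Comparison with the law $(2^{-b})_{b\ge1}$ bounds this by the conditional mean of $b_j$.

Put $H=\mathbb E\log(n/|P_*|)$. Summing over the splits and using (1),

$$H+D\le(\log M+2)\sum_j\mathbb Eb_j\le\frac{1+\tau}2\|u\|^2+C_\tau(L+1). \tag{3}$$

*Step 2: an optimal source driven by the same noise.* Condition on $I$ and the history before the level-$j$ encoding. The codewords selected by $I$ are then i.i.d., and their components orthogonal to $\hat u_j$ are standard Gaussian.

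Replace the component of $g_j$ along $\hat u_j$ by an auxiliary independent $\mathcal N(0,h_j)$ variable, and call the result $\xi_j$. The vectors $\xi_j\sim\mathcal N(0,h_jI_d)$ are independent of each other and of $I$.

The replaced component had variance at most $C_\tau h_j$. Its mean $\mu\sqrt{h_jb_j}$ lies between $h_j|u_j|$ and $h_j|u_j|+\mu\sqrt{h_j}$. Hence

$$g_j=\xi_j+h_ju_j+r_j,\qquad\mathbb E|r_j|^2\le C_\tau h_j .$$

Join the $\xi_j$ by auxiliary Brownian bridges to obtain a Brownian motion $W$ independent of $I$. Use the same auxiliary variables on every branch. Applying (F) to $\rho_I$ gives

$$e^*=W_1+\Delta,\qquad\Delta=\int_0^1f_t\,dt,\qquad\mathrm{Law}(e^*\mid I)=q_I^* .$$

We next discretize $f$. Let $\mathbb E_j$ denote conditioning on $I$ and on $W$ up to time $1-s_j$. Define the mutually orthogonal projections $\Pi_0=\mathbb E_0$ and $\Pi_j=\mathbb E_j-\mathbb E_{j-1}$. Set

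$$v_j=\sum_{k\le j}\frac{\Pi_k\Delta}{s_k}.$$

Then $\sum_jh_jv_j=\mathbb E_L\Delta$ and $\|v\|^2=\sum_k\mathbb E|\Pi_k\Delta|^2/s_k$.

For $k\ge1$, adaptedness gives $\Pi_kf_t=0$ when $t\le1-s_{k-1}$. By Cauchy–Schwarz, for every $k\ge0$,

$$\mathbb E|\Pi_k\Delta|^2\le\frac{s_k}{1-\tau}\int_0^1\mathbb E|\Pi_kf_t|^2dt .$$

Summing yields

$$(1-\tau)\|v\|^2\le2\mathcal E\le2\ell. \tag{4}$$

The remainder $r_*=\Delta-\mathbb E_L\Delta$ involves only the last time interval, so $\mathbb E|r_*|^2\le4R^2s_L^2$. Altogether,

$$e^*-g=\sum_jh_j(v_j-u_j)-\sum_jr_j+r_* . \tag{5}$$

*Step 3: the feedback points towards the optimum.* Given the algorithm's randomness and the branch, $I$ is uniform within its final part. The vector $g$ is constant on that part. Thus $\mathbb E\langle y,g\rangle=0$ and $\mathbb E[\psi_I-\operatorname{av}_{i\in P_*}\psi_i]=0$.

By (E),

$$\langle y,e^*\rangle=\log\rho_I(e^*)-\operatorname{av}_{i\in P_*}\log\rho_i(e^*)+\psi_I-\operatorname{av}_{i\in P_*}\psi_i .$$

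Since $\sum_i\rho_i=n$, Jensen's inequality bounds the average of the logarithms by $\log(n/|P_*|)$. We obtain the key inequality

$$\mathbb E\langle y,e^*-g\rangle\ge\mathcal E-H. \tag{6}$$

Fix $I$ and all randomness except the branch. By construction, $y_{j+1}$ is the average of $y$ over $k_{j+1},\dots,k_L$. None of $u_j,v_j,r_j$ depends on those indices. When substituting (5) into (6), we may therefore replace $y$ by $y_{j+1}$ in the $j$-th terms.

The $r_j$ terms contribute at most $\|y^+\|\sqrt{C_\tau(L+1)}$. The $r_*$ term contributes at most $4R^2s_L\le4\tau\ell$. Consequently,

$$\mathcal E-H\le[y^+,v-u]+\tau\|y^+\|^2+4\tau\ell+C_\tau(L+1). \tag{7}$$

*Step 4: regret.* Consider one point in one call, and any vector $v$. Expanding $|u^{k+1}-v|^2$ and summing over $k$ gives

$$\operatorname{av}_k\langle y^k-u^k,v-u^k\rangle\le\frac\tau2\big(|v|^2+\operatorname{av}_k|y^k-u^k|^2\big).$$

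The vector $v_j$ does not depend on $k_j$, so this applies at every level. Hence

$$[y^+-u,v-u]\le\tau\big(\|v\|^2+\|u\|^2+\|y^+\|^2\big). \tag{8}$$

It remains to bound $\|y^+\|$. Summing the updates gives $\operatorname{av}_ky^k=\operatorname{av}_ku^k+\tau u^{T+1}$. Also $u^{T+1}=\sum_k\tau(1-\tau)^{T-k}y^k$, so $|u^{T+1}|^2\le\tau\sum_k|y^k|^2$. It follows that

$$\mathbb E|y_j|^2\le2\mathbb E|u_j|^2+2\tau\mathbb E|y_{j+1}|^2 .$$

Using $h_j\le2h_{j+1}$ and $h_L|y|^2\le4\tau\ell$, we get $\|y^+\|^2\le4\|u\|^2+4\tau\|y^+\|^2+4\tau\ell$. Since $\tau\le1/8$,

$$\|y^+\|^2\le8\|u\|^2+8\tau\ell. \tag{9}$$

*Step 5: assembling the bounds.* Insert (3), (4), (8) and (9) into (7), and use

$$[u,v-u]=\tfrac12\big(\|v\|^2-\|u\|^2-\|v-u\|^2\big).$$

The leading terms cancel, leaving

$$D+\tfrac12\|v-u\|^2\le C\tau\big(\|u\|^2+\|v\|^2+\ell\big)+C_\tau(L+1).$$

By (4), $\|v\|^2\le4\ell$ and $\|u\|^2\le2\|v-u\|^2+8\ell$. For small $\tau$, absorption gives

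$$D+\|v-u\|^2\le C\tau\ell+C_\tau(L+1).$$

Finally, (2), (5) and $\sum_jh_j=1$ imply

$$\mathbb E|z_I-e^*|^2\le C\tau\ell+C_\tau\log(2K).$$

Given $I=i$, this is a coupling of $\mathrm{Law}(z_i)$ with $q_i^*$. Choose $\tau\le\eta/C$. ∎

### A.2 Proof of Corollary 3

Translate and scale the batch so that it contains the origin and has diameter $R=K\sqrt\ell$, with $K=A^2\ell^3$. The OT cells are unchanged. They are the regions where one score $\langle e,x_i\rangle-\psi_i^0$ is largest. Let $\Gamma(e)$ be the gap between the two largest scores.

Let $p(e)$ be the softmax of the scores at temperature $t$. Gaussian integration by parts and (M) give

$$\mathbb E\operatorname{tr}\operatorname{Cov}_{p(e)}(x)=t\,\mathbb E\Big\langle e,\sum_ip_i(e)x_i\Big\rangle\le tR\sqrt{2\ell}.$$

If $\Gamma(e)\le t$, then $\max_ip_i\le3/4$, so the trace is at least $R^2/(8A^2)$. Hence $\mathbb P(\Gamma\le t)\le12A^2t/K$.

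Under the entropic plan, the score of $I$ falls short of the maximum by at most $\ell$ in expectation, by (E). Taking $t=\ell^2$, the two plans disagree with probability at most $\ell/t+12A^2t/K=13/\ell$. Thus $\mathrm{TV}(q_i^*,q_i^0)\le1/2$ for all but a fraction $26/\ell$ of the indices.

For those indices, the normalized common part of the two laws has divergence at most $\log2$ from each. Then (T) gives $W_2^2(q_i^*,q_i^0)\le8\log2$. For the other indices, comparison with $\gamma$ gives the bound $8\ell$. The average is $O(1)$, and Theorem 2 finishes the proof. ∎

### A.3 Proof of Theorem 1

We need three lemmas. Write $\mathsf G(\cdot)$ for the optimal gain of a list or weighted list.

**Lemma 5 (Few distinct sources).** *Fix $\kappa>0$, and let $B$ be sufficiently large. Given $n\le B$ points $S$ of norm at most $R$ and a number $Q\ge1$, an exact construction takes $C_\kappa nd\ell$ operations, outputs at most $1+C_\kappa\ell^2n/Q$ distinct vectors, and has gain at least*

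$$\mathsf G(S)-R\sqrt{\kappa\ell}-R\sqrt{2\log Q}.$$

*Proof.* If $R=0$, use one shared Gaussian vector. Otherwise rescale to radius $K\sqrt\ell$. By (E) and Theorem 2, the loss in the original units is at most $R\sqrt\ell\,(1/K+\sqrt{2\eta})$ for large $B$. Choose $K$ and $\eta$ so that this is at most $R\sqrt{\kappa\ell}$.

Along the branch, stop whenever a part first has fewer than $Q$ points. Given the history, the remainder of $z_I$ is Gaussian with known covariance $\omega I_d$, where $\omega\le1$. Replace it by one fresh vector with this law, shared by the part. Exactness is preserved, and (M) bounds the loss by $R\sqrt{2\log Q}$.

The tree of parts has depth and degree at most $C_\kappa\ell$. At each depth, at most $n/Q$ parts have $Q$ or more points. This bounds the number of outputs. ∎

Next, build a tree by **median splits**. In a part $P$ with at least two points, draw $\zeta_P\sim\gamma$. Give sign $+$ to the upper half of the projections $\langle\zeta_P,x_i\rangle$ and sign $-$ to the lower half. A middle point receives a fair random sign. The two signs define the children.

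Let $\widehat D_j$ be the mean distance from a point to the mean of its depth-$j$ part.

**Lemma 6 (Residuals are square summable).** *For $1\le j_1\le\log_2B$,*

$$\sum_{j<j_1}(\mathbb E\widehat D_j)^2\le2\pi\mathsf G^2 .$$

*In particular, $\sigma_1\le\sqrt{2\pi}\,\mathsf G$.*

*Proof.* Take $a_j\ge0$ with $\sum_ja_j^2=1$. Give each point the sum, over its path, of $a_j$ times its signed vector $\pm\zeta_P$. Given the past and $\zeta_P$, the sign of $I$ is fair. The signed vectors are therefore independent standard Gaussians, and the construction is exact.

Write $p_i=\langle\zeta_P,x_i\rangle$. In a part, the signed vector gains

$$\operatorname{av}_{i\in P}|p_i-\operatorname{median}(p)|\ge\tfrac12\operatorname{av}_{i\in P}|p_i-\bar p| .$$

Taking expectations gives $\mathsf G\ge(2\pi)^{-1/2}\sum_ja_j\mathbb E\widehat D_j$. Optimize over $a$. ∎

**Lemma 7 (Coarse quantile map).** *Let $m_1,\dots,m_N\in\mathbb R^k$ have norm at most one, with $k\le N$, and let $w$ be a positive probability vector. For each $J\ge2$, there is a randomized map $(c,z)\mapsto e$, computable in $\mathrm{poly}(N,J)$ operations, with the following properties. If $c\sim w$ and $z$ is an independent standard Gaussian, then $e$ is standard Gaussian, and*

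$$\mathbb E\langle e,m_c\rangle\ge\mathsf G(m,w)-CN^3J^{-1/2},\qquad\mathbb E\big[|e-z|^2\mid c\big]\le2\log(1/w_c).$$

*Proof.* Draw $J$ Gaussian samples. Let $G_a(w)$ be the optimal gain using only the coordinates after $a$. Define $\widehat G_a(w)$ in the same way, with the Gaussian replaced by the empirical law of the samples.

By Kantorovich duality, $\Xi_a=\sup_w|G_a(w)-\widehat G_a(w)|$ is at most the uniform sampling error over the functions

$$\zeta\mapsto\max_c\big(\langle\zeta_{>a},m_{c,>a}\rangle-\psi_c\big)+\min_c\psi_c .$$

These have envelope $|\zeta|$. Their subgraphs are unions of $N$ half-spaces, so their VC dimension is $V=O(Nk\log2N)$. The VC maximal inequality [17, Theorems 2.6.7 and 2.14.1] gives

$$\mathbb E\,\Xi_a\le C\sqrt{Vk/J}\le CN^2J^{-1/2}.$$

Divide $\mathbb R$ into $J$ intervals of equal Gaussian mass, with conditional means $t_b$. Replacing a standard normal variable by its interval mean causes mean absolute error at most $CJ^{-1/2}$. Indeed, the bounded intervals have total length at most $2\sqrt{2\log J}$, and the other two have conditional variance at most one.

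Generate the coordinates $e_a$ in order. Let $w$ now denote the conditional law of $c$ given the samples and $e_{<a}$. Choose probability vectors $w^b$ with $\operatorname{av}_bw^b=w$ to maximize

$$\operatorname{av}_b\Big[t_b\sum_cw_c^bm_{c,a}+\widehat G_a(w^b)\Big]. \tag{10}$$

This is a transportation problem with $N$ sources and $J^2$ sinks. Solve it by a deterministic strongly polynomial algorithm.

Consider the law that chooses interval $b$ with probability $w_c^b/(Jw_c)$ and is Gaussian within that interval. Let $e_a$ be its $\Phi(z_a)$-quantile. Averaging over $c$ makes $e_a$ standard normal given the past, and the new posterior is $w^b$. Thus $e$ is standard Gaussian given the samples.

Binning an optimal coupling for $G_{a-1}(w)$ gives a feasible family in (10). The chosen family therefore satisfies

$$\mathbb E\big[e_am_{c,a}+G_a(w^b)\mid\text{past}\big]\ge G_{a-1}(w)-CJ^{-1/2}-2\Xi_a .$$

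Summing over $a$ proves the gain bound.

Return to the original weights. Given $c$ and the samples, the law of $e$ has density at most $1/w_c$ relative to the Gaussian. The pair $(z,e)$ is its Knothe–Rosenblatt coupling, so (T) proves the last bound. ∎

*Proof of Theorem 1.* Center the batch, which changes no exact gain. With $J=N^8$, Lemma 7 costs $O(N^{C_1})$ for some absolute $C_1\ge2$. Set

$$j_1=\lfloor\ell/(C_1+1)\rfloor,\qquad j_0=\lfloor j_1e^{-1/\varepsilon^2}\rfloor .$$

Assume first that $B$ is large, so that $j_0\ge\kappa\ell$ for some $\kappa=\kappa(\varepsilon)>0$.

*Choosing a scale.* Build the median tree using linear-time selection. Choose $j\in[j_0,j_1)$ to minimize $\sqrt j\,\widehat D_j$. Since $\sum_{j_0\le j<j_1}1/j\ge\varepsilon^{-2}$, Lemma 6 gives

$$\mathbb E\big[\sqrt j\,\widehat D_j\big]\le\sqrt{2\pi}\,\varepsilon\,\mathsf G. \tag{11}$$

Condition on the tree. Its $N=2^j$ parts at depth $j$ are the *clusters*. They have weights $w_c\ge1/(2N)$ and means satisfying $|m_c|\le\sigma_2\sqrt{2N}$. Write $x_i=m_{c(i)}+r_i$.

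Divide each cluster into at most $2\ell+1$ *groups* by the dyadic size of $\max(|r_i|,\widehat D_j)$. If $\widehat D_j=0$, keep each cluster whole. For a group $S$, let $w_S=|S|/B$ and $R_S=\max_{i\in S}|r_i|$. Then

$$\sum_Sw_SR_S\le4\widehat D_j,\qquad\sum_Sw_SR_S^2\le8\sigma_2^2. \tag{12}$$

Below, $\mathsf G(S)$ refers to the residuals in $S$.

*An upper bound on the optimum.* Under an optimal coupling, the source given $I\in S$ has law at most $\gamma/w_S$. By (T), it can be coupled to a standard Gaussian at mean distance at most $\sqrt{2\log(1/w_S)}$. Hence

$$\mathsf G\le\mathsf G(m,w)+\sum_Sw_S\Big[\mathsf G(S)+R_S\sqrt{2\log(1/w_S)}\Big].$$

If $w_S\ge N^{-2}$, the square root is at most $2\sqrt j$. The other groups have total weight at most $(2\ell+1)/N$, and their square roots are at most $\sqrt{2\ell}$. Using (12) and Cauchy–Schwarz,

$$\mathsf G\le\mathsf G(m,w)+\sum_Sw_S\mathsf G(S)+8\sqrt j\,\widehat D_j+C\ell\sigma_2N^{-1/2}. \tag{13}$$

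*The construction.* Apply Lemma 5 to the residuals of each group, with $Q=N^{C_1+1}$. The resulting $z_I$ is standard Gaussian given its group. The loss in group $S$ is at most $CR_S\sqrt j$, with $C$ absolute.

Next apply Lemma 7 to $(c(i),z_i)$ in the span of the cluster means, with the means rescaled to the unit ball. Leave the orthogonal component of $z_i$ unchanged. Do this once for each distinct vector in each group, and call the results $e_i$. Then $e_I\sim\gamma$.

Because $z_I$ is Gaussian within every group,

$$\mathbb E\big[|e_I-z_I|\mid I\in S\big]\le\sqrt{2\log(2N)}\le2\sqrt j .$$

Decompose

$$\langle e_I,x_I\rangle=\langle e_I,m_{c(I)}\rangle+\langle z_I,r_I\rangle+\langle e_I-z_I,r_I\rangle .$$

By the two lemmas and (12), the conditional gain is at least

$$\mathsf G(m,w)+\sum_Sw_S\mathsf G(S)-C\sqrt j\,\widehat D_j-C\sigma_2N^{-1/2}.$$

Combining this with (13) and (11) gives

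$$\operatorname{gain}(\pi)\ge(1-C\varepsilon)\mathsf G-C\ell\,2^{-j_0/2}\sigma_2 .$$

Rescaling $\varepsilon$ proves the first bound for large $B$. The second follows from $\sigma_1\le\sqrt{2\pi}\,\mathsf G$.

*Cost.* The median tree and Lemma 5 cost $O_\varepsilon(Bd\ell)$. A basis for the span of the means costs $O(N^2d)$. There are at most $N(2\ell+1)+C_\varepsilon\ell^2B/Q$ coarse evaluations, each costing $O(N^{C_1}d)$. Since $N^{C_1+1}\le B$ and $N\ge2^{\kappa\ell}$, their total cost is $O_\varepsilon(Bd\ell)$.

Finally, suppose $B$ is below the threshold depending on $\varepsilon$. Apply Lemma 7 directly in the span of the points. Since $\max_i|x_i|\le B\sigma_1\le B\sqrt{2\pi}\,\mathsf G$, a sufficiently large constant $J$ gives relative error $\varepsilon$ in $O_\varepsilon(d)$ operations. ∎

### A.4 Proof of Corollary 4

The ideal field $v_t(X_t)=\mathbb E[x_I-e_I\mid X_t]$ solves the continuity equation between the two marginals. By the Benamou–Brenier formula, its kinetic energy is at least the optimal quadratic cost. As in [3], orthogonality gives

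$$\mathcal F(\pi)=\mathbb E|x_I-e_I|^2-\int_0^1\mathbb E|v_t(X_t)|^2dt\le2\big(\mathsf G-\operatorname{gain}(\pi)\big).$$

It remains to show that $\mathsf G\le5\mathcal F(\pi^{\rm ind})$. Comparisons of this kind are known [18], and we include a short chaining proof.

Let $X=x_I$, and let $\mathrm{mmse}(\lambda)$ be the minimum mean squared error of estimating $X$ from $\lambda X+\zeta$, with $\zeta\sim\gamma$ independent. This function is nonincreasing. The substitution $\lambda=t/(1-t)$ gives

$$\mathcal F(\pi^{\rm ind})=\int_0^\infty\mathrm{mmse}(\lambda)\,d\lambda .$$

Put $a_j=2^j\,\mathrm{mmse}(2^j)$ for $j\in\mathbb Z$. Then $\sum_ja_j\le2\mathcal F(\pi^{\rm ind})$.

Take an optimal pair $(e,X)$ and observe $Y_s=sX+W_s$, with an independent Brownian motion $W$. Let $\mathcal Y_j$ be the observation up to time $4^j$, and let $M_j=\mathbb E[X\mid\mathcal Y_j]$. By (T), data processing and the I–MMSE identity [19],

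$$\mathbb E\big|\mathbb E[e\mid\mathcal Y_{j+1}]\big|^2\le\int_0^{4^{j+1}}\mathrm{mmse}(\sqrt s)\,ds\le3\sum_{i\le j}2^ia_i .$$

Also $\mathbb E|M_{j+1}-M_j|^2\le2^{-j}a_j$. The increments $M_{j+1}-M_j$ sum to $X-\mathbb EX$ in $L^2$. Applying Cauchy–Schwarz twice,

$$\mathsf G\le\sum_j\Big(3a_j\sum_{i\le j}2^{i-j}a_i\Big)^{1/2}\le\sqrt6\sum_ja_j\le5\mathcal F(\pi^{\rm ind}).$$

Both claims now follow from Theorem 1. ∎
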